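# An Entropy Threshold for Learning Optimal Allocations in Ordinal Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for selecting the best of several systems can be judged by its relative efficiency: the large deviations rate of its final allocation, divided by the optimal rate. We determine the largest expected relative efficiency that can be guaranteed near a given configuration, with any number of systems. The analysis is asymptotic. Outputs have uniformly light tails and nondegenerate variances, the gaps in means are small in a harmonic-mean sense, and the product $B$ of the budget and the optimal rate diverges. The answer is explicit, and it is positive exactly when $B$ exceeds the Shannon entropy of the optimal two-moment allocation. No policy exceeds this value on all nearby configurations, and a policy based on sample means and variances comes arbitrarily close to it. On $k$ normal systems with equally spaced means, efficiency near one is attainable whenever $B\to\infty$. There the Welch divergence policies of Shin, Broadie and Zeevi, run with $\omega(\log^6k)$ initial samples per system, have efficiency at most $k^{-1+o(1)}$ with high probability if $B=o(\log k)$.

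*Key words:* ranking and selection; relative efficiency; lower bounds; entropy

## 1. Introduction

A decision maker divides $T$ samples among $k$ systems in order to find the one with the largest mean. Glynn and Juneja (2004) identified the exponent $\rho(\boldsymbol x)$ of the probability of false selection under fixed sampling proportions $\boldsymbol x$. The best proportions depend on the unknown distributions, so they must be learned from the very samples being allocated.

Shin, Broadie and Zeevi (2018), henceforth SBZ, pose this task as an optimization problem. Their problem (10) asks for the policy that maximizes the expected ratio of the rate of its final allocation to the optimal rate. They propose a two-moment target $\boldsymbol\alpha^G$, justified by a small-gap expansion, and two policies that pursue it: Welch Divergence (WD) and Adaptive WD (AWD). They analyze WD as $T\to\infty$ at a fixed configuration. This leaves open how large the value of their problem is at a given budget, and how close their policies come to it when systems are numerous.

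We address both questions. Let $B$ be the budget multiplied by the optimal two-moment rate, and put
$$H=\sum_{j=1}^k\alpha_j^G\log\frac1{\alpha_j^G},\qquad M=\sum_{j=1}^k\alpha_j^G\sqrt{\log\frac1{\alpha_j^G}},$$
$$V=\begin{cases}\big(\sqrt{B-H+M^2}-M\big)^2/B,&B>H,\\[2pt]0,&B\le H.\end{cases}\tag{1}$$
We assume light tails, nondegenerate variances, small gaps and $B\to\infty$ (Assumption 1). The number of systems may grow, and the ratios between gaps are unrestricted. Our contributions are as follows.

(i) Every policy has expected relative efficiency at most $V+o(1)$ on some perturbation of the given configuration. The perturbation leaves the optimal rate, the target allocation and $V$ asymptotically unchanged (Theorem 1).

(ii) A penalized version of AWD, with a tuning parameter $\varepsilon$, attains $V-O(\varepsilon)-o(1)$ without knowing the configuration (Theorem 2).

(iii) For normal systems with equally spaced means in $[0,1]$, $V\to1$ whenever $B\to\infty$. Yet WD and AWD, with $\omega(\log^6k)$ initial samples per system, have vanishing efficiency as long as $B$ is below a small multiple of $\log k$ (Theorem 3).

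The first two results give the local minimax value of the SBZ problem, configuration by configuration. The third shows that their policies can be improved by an unbounded factor. All three concern the quality of the learned allocation. They make no claim about the error exponent of the adaptive policy itself.

Related work is reviewed in §2, and §3 sets up the problem. In §4 we motivate (1) and define the policy. The matching bounds are in §5, and the comparison with WD and AWD is in §6. Appendices A and B prove the theorems and the auxiliary lemmas.

## 2. Literature Review

### 2.1. Fixed Budget Setting

Plugging estimates into a static allocation rule is the approach of OCBA (Chen et al. 2000). SBZ, Li and Gao (2022) and Chen and Ryzhov (2023) study the convergence of such allocations at a fixed configuration. In that limit $H$ is constant and $V\to1$, so the threshold in (1) is invisible.

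Convergence of the allocation does not imply that a policy inherits the static error exponent (Wu and Zhou 2018, Li and Wan 2026). Degenne (2023) and Goldberger (2026) give settings in which no policy attains that exponent at every configuration. These results concern rare events as $T\to\infty$ with $k$ fixed. Ours concern the typical allocation, and our impossibility result holds even if the best system is revealed in advance.

### 2.2. Fixed Confidence Setting

Garivier and Kaufmann (2016) track an estimated optimal allocation to obtain asymptotically optimal sample complexity. Simchowitz et al. (2017), the closest work in spirit, show that learning the allocation can dominate the cost at moderate confidence. Their bounds concern identification and hold up to constant factors. Malloy and Nowak (2014) show that recovering every component of a sparse signal costs a logarithmic factor. A similar mechanism drives our lower bound.

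An entropy also appears in the gap-entropy conjecture of Chen and Li (2016), proved by Aronow et al. (2026). That entropy is taken over dyadic groups of gaps, whereas $H$ is taken over individual systems. When all gaps are equal, the former is zero and $H\sim\log k$.

Our policy borrows three ideas. The balancing test is that of AWD. The confidence level $\log(T/n)$ comes from regret minimization (Lai 1987, Audibert and Bubeck 2009). Penalizing challengers by their sample counts appears in Jourdan et al. (2022), who add $\log N_j$ to a transportation cost. To our knowledge, formula (1) and its optimality at each configuration are new.

## 3. Problem Formulation

### 3.1. Policy Preliminaries

A configuration $\mathbf F=(F_1,\dots,F_k)$, $k\ge2$, has means $\mu_j$ and variances $\sigma_j^2$. System 1 is the unique best. Write $d_j=\mu_1-\mu_j$ and $\delta=\min_{j\ne1}d_j$. All samples are independent.

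At each stage $t\le T$, a policy chooses a system using past observations and possibly randomization. Let $N_{jt}$, $\bar X_{jt}$ and $S_{jt}^2$ be the sample count, sample mean and sample variance (with divisor $N_{jt}$) of system $j$. The allocation is $\boldsymbol\alpha_t=(N_{1t},\dots,N_{kt})/t$, a point of the simplex $\Delta^{k-1}$.

### 3.2. Large Deviations Preliminaries

Let $I_j$ be the Legendre transform of the cumulant generating function of $F_j$. For $\boldsymbol x\ge0$ and $j\ne1$, define
$$G_j(\boldsymbol x)=\inf_y\{x_1I_1(y)+x_jI_j(y)\},\qquad G_j^G(\boldsymbol x)=\frac{d_j^2}{2(\sigma_1^2/x_1+\sigma_j^2/x_j)}.$$
Both are zero if $x_1x_j=0$. The rate function is $\rho=\min_{j\ne1}G_j$, and its two-moment version is $\rho^G=\min_{j\ne1}G_j^G$. The two agree for normal systems.

By Glynn and Juneja (2004) and Proposition 2 of SBZ, $\rho^G$ has a unique maximizer $\boldsymbol\alpha^G$ on $\Delta^{k-1}$. It is strictly positive and, with $r=\rho^G(\boldsymbol\alpha^G)$, satisfies
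$$G_j^G(\boldsymbol\alpha^G)=r\quad(j\ne1),\qquad\Big(\frac{\alpha_1^G}{\sigma_1}\Big)^2=\sum_{j\ne1}\Big(\frac{\alpha_j^G}{\sigma_j}\Big)^2.\tag{2}$$

### 3.3. The Objective and the Asymptotic Regime

Following SBZ, the relative efficiency of a policy is
$$\mathscr R_T=\rho(\boldsymbol\alpha_T)/\rho^*,\qquad\rho^*=\sup_{\boldsymbol x\in\Delta^{k-1}}\rho(\boldsymbol x),$$
and the objective is to maximize $\mathsf E[\mathscr R_T]$. Note that $\mathscr R_T$ uses the true rate function.

All limits are taken along a sequence of problems $(\mathbf F,T)$, whose index is suppressed. Put $B=Tr$ and $L=1+\log k$.

**Assumption 1.** *(a) There are constants $K<\infty$ and $\sigma_{\min}>0$ such that $\mathsf E\exp(|X_j-\mu_j|/K)\le2$ and $\sigma_j\ge\sigma_{\min}$ for every system in the sequence, where $X_j\sim F_j$. (b) $krL^6\to0$. (c) $B\to\infty$.*

Under (a), $r\asymp1/\sum_{j\ne1}d_j^{-2}$ (see Appendix A). Thus (b) says that the harmonic mean of the squared gaps is $o(L^{-6})$. Individual gaps need not be small. For fixed $k$, (b) and (c) reduce to $\delta\to0$ and $T\delta^2\to\infty$, the scaling in Theorem 3 of SBZ.

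## 4. A Finite-Budget Approximation and the Proposed Policy

### 4.1. Motivation

This subsection is heuristic. Since $\rho$ is a minimum, a single undersampled system spoils the allocation. Plug-in policies undersample a system when they overestimate its gap.

If systems with shares near $\alpha_j^G$ together use a substantial part of the budget, there are about $1/\alpha_j^G$ of them. One of their gaps will then be overestimated by about $\sqrt{2\log(1/\alpha_j^G)}$ standard errors. The policy cannot tell which, so it must give all of them this margin.

Efficiency $\theta^2$ requires each true gap to be $\theta\sqrt{2B}$ standard errors. With the margin added, system $j$ needs the share $\alpha_j^G(\theta+h_j)^2$, where
$$h_j=\sqrt{\ell_j/B},\qquad\ell_j=\log(1/\alpha_j^G).$$

### 4.2. The Efficiency Formula

The total share required is
$$f(\theta)=\sum_{j=1}^k\alpha_j^G(\theta+h_j)^2=\theta^2+\frac{2M\theta}{\sqrt B}+\frac HB.$$

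**Proposition 1 (Properties of $V$).** *We have $\sqrt V=\min\{\theta\ge0:f(\theta)\ge1\}$ and*
$$\big(1-\sqrt{H/B}\big)_+^2\le V\le(1-H/B)_+.\tag{3}$$
*Moreover, $f(\theta')-f(\theta)\ge\theta'^2-\theta^2$ for $\theta'\ge\theta\ge0$.*

The first and last statements follow from the quadratic form of $f$. Since $0\le M\le\sqrt H$, we have $\theta^2+H/B\le f(\theta)\le(\theta+\sqrt{H/B})^2$, which gives (3).

### 4.3. Penalized Welch Divergence Policy

Let $\beta(n)=\sqrt{2\log(T/n)}$. The Welch statistic of system $j$ against a leader $b$ is
$$Z_{jt}=\frac{\bar X_{bt}-\bar X_{jt}}{\sqrt{S_{bt}^2/N_{bt}+S_{jt}^2/N_{jt}}}.$$

**Algorithm 1: PWD$(\varepsilon)$.** Stop as soon as $T$ samples have been taken.

1. *(Initialization)* Take $n_0=\lceil\varepsilon T/k\rceil$ samples from each system.
2. *(Screening)* Until some system has at least $\varepsilon T$ samples, sample a system that maximizes
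$$U_{jt}=\bar X_{jt}+S_{jt}\,\frac{\beta(N_{jt})+2}{\sqrt{N_{jt}}}.$$
The system that reaches this count is the leader $b$ from then on.
3. *(Balancing)* At each remaining stage, sample $b$ if
$$N_{bt}^2/S_{bt}^2<\sum_{j\ne b}N_{jt}^2/S_{jt}^2.\tag{4}$$
Otherwise sample a system $j\ne b$ that minimizes $Z_{jt}-\beta(N_{jt})$.

Ties, and stages at which a sample variance is zero, may be handled arbitrarily. The policy knows only $k$, $T$ and $\varepsilon$. Like AWD, it needs $O(k)$ operations per stage.

## 5. Main Theoretical Results and Qualitative Insights

### 5.1. Main Theoretical Results

A policy tailored to one configuration can be fully efficient there, so an impossibility result must allow perturbations. We use perturbations that preserve the relevant features of the problem. Primes denote quantities computed from $\mathbf F'$.

**Definition 1 (Neighbor).** A sequence $(\mathbf F',T)$ satisfying Assumption 1 is a *neighbor* of $(\mathbf F,T)$ if $F_1'=F_1$ remains the unique best, every other $F_j'$ is $F_j$ or an exponential tilt of it, and
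$$r'/r\to1,\qquad\|\boldsymbol\alpha^{G\prime}-\boldsymbol\alpha^G\|_1\to0,\qquad V'-V\to0.\tag{5}$$

For normal systems, a tilt changes only the mean.

**Theorem 1 (Limit on every policy).** *Suppose Assumption 1 holds. For every sequence of policies, even one that depends on $\mathbf F$, there is a neighbor $(\mathbf F',T)$ on which*
$$\mathsf E_{\mathbf F'}[\mathscr R_T]\le V+o(1).$$

**Theorem 2 (Asymptotic performance of PWD).** *Suppose Assumption 1 holds. Fix $\varepsilon\in(0,1/2)$ and let $C_0=1+\sqrt2K/\sigma_{\min}$. Under PWD$(\varepsilon)$, for every $\eta>0$,*
$$\mathsf P(\mathscr R_T\ge V-C_0\varepsilon-\eta)\to1.$$
*In particular, $\mathsf E[\mathscr R_T]\ge V-C_0\varepsilon-o(1)$. If $\liminf V>C_0\varepsilon$, then also $\mathsf P(b=1)\to1$.*

Theorem 2 applies to every neighbor of $(\mathbf F,T)$, with the same $V$ up to $o(1)$. Since $\varepsilon$ is arbitrary, the two theorems match. In particular, estimating more than two moments cannot improve the local minimax value in this regime.

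### 5.2. Qualitative Insights

By (3), the critical budget is $T_c=H/r$. Under Assumption 1 there are three regimes.

- If $\limsup T/T_c\le1$, every policy has vanishing expected efficiency on some neighbor.
- If $\liminf T/T_c>1$, PWD with small $\varepsilon$ has expected efficiency bounded away from zero.
- Efficiency arbitrarily close to one can be guaranteed on all neighbors if and only if $T/T_c\to\infty$.

Two configurations with the same $k$ and the same optimal rate can therefore have very different critical budgets.

**Example 1 (Power-law gaps).** Take equal variances and $d_j=\delta(j-1)^a$ with $a\ge0$. Let $k\to\infty$, with $\delta$ small enough for Assumption 1(b). By (A.2) below, the shares of the inferior systems are proportional to $(j-1)^{-2a}$ up to bounded factors. Hence $H=O(1)$ for $a>1/2$, and $H\sim\log k$ for $a<1/2$.

At $a=1/2$, (A.1) and (A.2) show that $\ell_j/\log k$ is asymptotically uniform on $[0,1]$ under the weights $\alpha_j^G$. Thus $H\sim\frac12\log k$ and $M\sim\frac23\sqrt{\log k}$. If $B/\log k\to s>1/2$, then
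$$V\to\frac1s\Big(\sqrt{s-\tfrac1{18}}-\tfrac23\Big)^2.$$

## 6. Comparison with WD and AWD

Both SBZ policies begin with $n_0$ samples per system and then assign each batch of samples to one system. Their leader $b$ is the system with the largest current sample mean. WD computes the maximizer $\hat{\boldsymbol\alpha}_t$ of $\rho^G$ with sample moments in place of true moments, and samples a system that maximizes $\hat\alpha_{jt}-\alpha_{jt}$. AWD samples $b$ if (4) holds, and otherwise samples a system $j\ne b$ that minimizes $Z_{jt}$.

Consider equally spaced means, a pattern also used in the SBZ experiments:
$$F_j=N(1-j/k,\,1),\qquad j=1,\dots,k,\qquad k\to\infty.\tag{6}$$
Here $r\asymp k^{-2}$ and $\alpha_j^G\asymp j^{-2}$, so $H=O(1)$. If $B\to\infty$, however slowly, Assumption 1 holds and PWD$(\varepsilon)$ has expected efficiency at least $1-C_0\varepsilon-o(1)$.

**Theorem 3 (Inefficiency of WD and AWD).** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. In configuration (6), suppose $B\to\infty$ and $B\le c_\gamma\log k$. Run WD or AWD with any batch size and any $n_0\le T/k$ such that $n_0/\log^6k\to\infty$. Then*
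$$\mathsf P(\mathscr R_T\le k^{\gamma-1})\to1.$$

The choice $n_0=0.1T/k$ in the SBZ experiments is covered. Equal allocation has efficiency of order $1/k$ in (6). So when $B=o(\log k)$, WD and AWD improve on it by at most a factor $k^{o(1)}$, with high probability, while PWD improves on it by a factor of order $k$.

The loss occurs because one fairly close competitor has an unlucky initial sample and is never sampled again. That competitor is inferior, so the theorem does not say that the final selection is wrong. It says that the learned proportions form a poor design for the comparison.

## 7. Concluding Remarks

Under Assumption 1, the local minimax value of the SBZ problem is given by (1). Its threshold is the entropy of the allocation to be learned. It is attained, up to $O(\varepsilon)$, by adding a screening phase and a penalty to AWD.

We have not determined the value for bounded $B$, or for non-normal systems whose gaps are all bounded away from zero. Our policy uses $T$, and we do not know whether a single policy can attain (1) at all budgets simultaneously.

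# Appendices

## A. Proofs for Main Results

Assumption 1 is in force throughout, and we write $\boldsymbol\alpha=\boldsymbol\alpha^G$. Positive constants $c,C$ may depend on $K$, $\sigma_{\min}$ and parameters declared fixed. All $o(\cdot)$ terms are deterministic and uniform over systems, sample sizes and allocations. Inequalities are asserted for all sufficiently late problems in the sequence. Note that $\sigma_j\le\sqrt2K$ and $T/(kL^6)\to\infty$.

For $j\ne1$, put
$$q_j=\Big(\frac{\alpha_j\sigma_1}{\alpha_1\sigma_j}\Big)^2,\qquad w_j=\frac{\sigma_1^2/\alpha_1}{\sigma_1^2/\alpha_1+\sigma_j^2/\alpha_j}.$$
By (2), $\sum_jq_j=1$. Since $w_j/(1-w_j)=(\sigma_1/\sigma_j)\sqrt{q_j}$,
$$\sum_jw_j^2\le C,\qquad1-w_j\ge c,\qquad w_j\le C\alpha_j/\alpha_1.\tag{A.1}$$
The first condition in (2) reads
$$\frac{\alpha_jd_j^2}{2\sigma_j^2}=\frac r{1-w_j}.\tag{A.2}$$
Thus $\alpha_j\asymp r/d_j^2$ and $\delta^2\ge cr$. Since $\alpha_1\le C\sum_{j\ne1}\alpha_j$, we also get $r\sum_{j\ne1}d_j^{-2}\asymp1$.

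For $\boldsymbol x>0$, set $u_j=\sqrt{x_j/\alpha_j}$ and $g_j=\sqrt{G_j^G(\boldsymbol x)/r}$. Then
$$g_j^{-2}=w_ju_1^{-2}+(1-w_j)u_j^{-2},\tag{A.3}$$
so $g_j$ lies between $u_1$ and $u_j$. Since $\alpha_j\ell_j\le1$ and $\alpha_j\sqrt{\ell_j}\le1$,
$$\alpha_j(\theta+h_j)^2=\theta^2\alpha_j+O(B^{-1/2})\qquad(0\le\theta\le2,\ 1\le j\le k).\tag{A.4}$$

Call an inferior system *major* if $\alpha_j\ge B^{-1/2}$, and *minor* otherwise. Over major systems $h_j\to0$ uniformly, and over minor systems $\ell_j\ge\frac12\log B$. Let $\bar d=(kr)^{1/4}$. Call an inferior system *close* if $d_j\le\bar d$, and *distant* otherwise. Note that $\bar d\to0$ and $\bar d^2/(kr)\to\infty$.

We attach an i.i.d. sequence to each system and let its $n$th sample reveal the $n$th term. Write $\bar X_j(n)$, $S_j(n)$ and $U_j(n)$ for statistics of the first $n$ terms, and put $\xi_j(n)=\sqrt n(\mu_j-\bar X_j(n))/\sigma_j$.

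The next three lemmas are proved in Appendix B.

**Lemma A.1.**

*(a) For $|y|\le c$, $I_j(\mu_j+y)=(1+O(|y|))y^2/(2\sigma_j^2)$. Moreover, $F_j$ has an exponential tilt $\tilde F_j$ with mean $\mu_j+y$ and variance $\sigma_j^2+O(|y|)$, which satisfies Assumption 1(a) with constants $4K$ and $\sigma_{\min}/2$. Under $F_j$, $\log(d\tilde F_j/dF_j)$ has mean $-(1+O(|y|))y^2/(2\sigma_j^2)$ and variance $(1+O(|y|))y^2/\sigma_j^2$.*

*(b) For close $j$, $G_j=(1+o(1))G_j^G$. For distant $j$, both $G_j(\boldsymbol x)$ and $G_j^G(\boldsymbol x)$ are at least $c\bar d^2\min(x_1,x_j)$.*

*(c) $\rho^*/r\to1$, and $\sum_{j\ \mathrm{distant}}\alpha_j(1+\ell_j)\to0$.*

**Lemma A.2.**

*(a) For $m>0$, $\mathsf E\sup_{n\ge m}(\bar X_j(n)-\mu_j)^2\le4\sigma_j^2/m$.*

*(b) If $n_0/L^6\to\infty$, then $\sqrt L\max_j\sup_{n\ge n_0}|S_j(n)/\sigma_j-1|\to0$ in probability.*

*(c) Fix $\varepsilon\in(0,1)$ and $v\ge1$, and let $n_0=\lceil\varepsilon T/k\rceil$. With an absolute constant $C$, for all $j$ and $a\in(0,1]$,*
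$$\mathsf P\big(\xi_j(n)>\beta(n)+v\text{ for some }n\in[n_0,aT]\big)\le Cae^{-v^2/4}.$$

**Lemma A.3.** *Let $\mathbf F'$ satisfy Assumption 1(a) and differ from $\mathbf F$ only on a set $J$ of inferior systems, with $0<d_j'\le d_j$. If $\sum_{j\in J}(1+\ell_j)\,r/d_j'^2\to0$, then (5) holds.*

### Proof of Theorem 1

Fix $\eta\in(0,1)$, and set
$$\theta=\sqrt V+\eta,\qquad\gamma=\eta^2/4,\qquad a_j=(1-\gamma)\alpha_j(\theta+h_j)^2.$$
Write $a(S)=\sum_{j\in S}a_j$. By Proposition 1, $\sum_{j=1}^ka_j\ge(1-\gamma)(1+4\gamma)\ge1+2\gamma$.

Let $\mathcal M$ be the set of close major systems. Let $\mathcal L_0$ be the set of close minor systems with $w_j\le B^{-1/8}$. By (A.4), every minor system has $a_j\le CB^{-1/2}$. By (A.1), at most $CB^{1/4}$ systems have $w_j>B^{-1/8}$. Together with Lemma A.1(c), this shows that the inferior systems outside $\mathcal M\cup\mathcal L_0$ contribute $o(1)$ to $\sum_ja_j$. Using (A.4) for system 1 and $h_j\to0$ on $\mathcal M$, we obtain
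$$\theta^2\Big(\alpha_1+\sum_{j\in\mathcal M}\alpha_j\Big)+a(\mathcal L_0)\ge1+2\gamma-o(1).\tag{A.5}$$
If $a(\mathcal L_0)\le3$, let $\mathcal L=\mathcal L_0$. Otherwise choose $\mathcal L\subset\mathcal L_0$ with $2\le a(\mathcal L)\le3$.

*Step 1: the budget does not cover every margin.* For $\boldsymbol x\in\Delta^{k-1}$, let $S(\boldsymbol x)=\{j\in\mathcal L:x_j<a_j\}$. We claim that
$$G_j(\boldsymbol x)\ge\theta^2r\ \text{ for all }j\in\mathcal M\quad\Longrightarrow\quad a(S(\boldsymbol x))\ge\gamma.\tag{A.6}$$
We always have $a(S(\boldsymbol x))\ge\sum_{j\in\mathcal L}(a_j-x_j)$. This proves the claim if $a(\mathcal L)\ge2$, so assume $\mathcal L=\mathcal L_0$.

For $j\in\mathcal M$, Lemma A.1(b), (A.3) and the inequality between harmonic and arithmetic means give
$$\theta^2-o(1)\le w_jx_1/\alpha_1+(1-w_j)x_j/\alpha_j.$$
Multiplying by $\alpha_j/(1-w_j)=\alpha_j+\alpha_1q_j$ yields $(\theta^2-o(1))(\alpha_j+\alpha_1q_j)\le q_jx_1+x_j$. Also,
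$$\alpha_1\sum_{j\notin\mathcal M\cup\{1\}}q_j\le\alpha_1\Big(\sum_{j\notin\mathcal M\cup\{1\}}q_j\Big)^{1/2}\le C\Big(\sum_{j\notin\mathcal M\cup\{1\}}\alpha_j^2\Big)^{1/2}\to0,$$
because the shares of minor and distant systems tend to zero uniformly. Summing over $\mathcal M$ therefore gives
$$x_1+\sum_{j\in\mathcal M}x_j\ge\theta^2\Big(\alpha_1+\sum_{j\in\mathcal M}\alpha_j\Big)-o(1).$$
By (A.5), $\sum_{j\in\mathcal L}(a_j-x_j)\ge2\gamma-o(1)$. This proves (A.6).

*Step 2: a random perturbation.* For $j\in\mathcal L$, let $\tilde F_j$ be the tilt whose gap is $\tilde d_j=d_j\theta/(\theta+h_j)$. The mean moves by $y_j=d_jh_j/(\theta+h_j)\le\bar d$, so Lemma A.1(a) applies. By (A.2) and $w_j\to0$,
$$\frac{a_j\tilde d_j^2}{2\sigma_j^2}=(1-\gamma+o(1))\theta^2r,\qquad\frac{Ta_jy_j^2}{2\sigma_j^2}=(1-\gamma+o(1))\ell_j.\tag{A.7}$$

Form a random set $J$ by including each $j\in\mathcal L$ independently with probability $p_j=\ell_j^{-2}$. Let $\mathbf F^J$ use $\tilde F_j$ on $J$ and $F_j$ elsewhere, and let $\rho^J$ be its rate function. Run the policy on $\mathbf F^J$, and define
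$$A=\{\rho^J(\boldsymbol\alpha_T)\ge\theta^2r\},\qquad S=S(\boldsymbol\alpha_T).$$
Suppose $j\in S\cap J$. Evaluating the infimum that defines $G_j$ at $\mu_1$, and using (A.7), gives
$$\rho^J(\boldsymbol\alpha_T)\le(1+o(1))\frac{a_j\tilde d_j^2}{2\sigma_j^2}<\theta^2r.$$
The systems in $\mathcal M\cup\{1\}$ are unperturbed, so (A.6) applies as well. Hence
$$A\subset\{a(S)\ge\gamma,\ S\cap J=\emptyset\}.\tag{A.8}$$

*Step 3: the policy misses a perturbed system.* Let $W_j(n)$ be the likelihood ratio of $\tilde F_j$ to $F_j$ for the first $n$ samples of system $j$. Given $j\notin J$, $\log W_j(n)$ is a random walk. For $n\le Ta_j$, Lemma A.1(a) and (A.7) show that its mean is at least $-(1-3\gamma/4)\ell_j$ and its variance is at most $2\ell_j$. By Kolmogorov's inequality,
$$\mathsf P\Big(\min_{n\le Ta_j}\log W_j(n)<-(1-\gamma/2)\ell_j\ \Big|\ j\notin J\Big)\le C/\ell_j.$$
Let $D=\{j\in S:\log W_j(N_{jT})<-(1-\gamma/2)\ell_j\}$. Then
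$$\mathsf E\,a(D)\le\sum_{j\in\mathcal L}a_j(p_j+C/\ell_j)\to0.\tag{A.9}$$

The likelihood ratio of the observed history under $\mathbf F^J$ relative to $\mathbf F$ is $\prod_{j\in J}W_j(N_{jT})$. Given the history, the events $\{j\in J\}$ are therefore independent, with odds $p_jW_j(N_{jT})/(1-p_j)$. The sets $S$ and $D$ are functions of the history, so
$$\mathsf P(S\cap J=\emptyset\mid\text{history})\le\Big(1+\sum_{j\in S\setminus D}p_jW_j(N_{jT})\Big)^{-1}.$$
For $j\in S\setminus D$, since $\alpha_j=e^{-\ell_j}$,
$$\frac{p_jW_j(N_{jT})}{a_j}\ge\frac{e^{\gamma\ell_j/2}}{\ell_j^2(2+\sqrt{\ell_j})^2}\to\infty$$
uniformly. The conditional probability thus tends to zero uniformly on $\{a(S\setminus D)\ge\gamma/2\}$. With (A.8) and (A.9), this gives $\mathsf P(A)\to0$.

*Step 4: choice of a neighbor.* We have $\mathsf E\sum_{j\in J}a_j\ell_j=\sum_{j\in\mathcal L}a_j/\ell_j\to0$. So there is a deterministic choice of $J$ for which
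$$\mathsf P(A\mid J)+\sum_{j\in J}a_j\ell_j\to0.$$
Let $\mathbf F'=\mathbf F^J$. By (A.2), $r/\tilde d_j^2\le Ca_j$, so Lemma A.3 gives (5). It follows that $(\mathbf F',T)$ satisfies Assumption 1 and is a neighbor. By Lemma A.1(c), its optimal rate is $(1+o(1))r$. Consequently,
$$\mathsf E_{\mathbf F'}[\mathscr R_T]\le\theta^2+o(1)\le V+3\eta+o(1).$$

This holds for every fixed $\eta$, with constants $4K$ and $\sigma_{\min}/2$ that do not depend on $\eta$. Letting $\eta$ decrease sufficiently slowly along the sequence preserves (5) and proves the theorem. □

### Proof of Theorem 2

By passing to subsequences, assume $V\to V_\infty$. There is nothing to prove if $V_\infty\le C_0\varepsilon$. Otherwise fix $0<\theta<\bar\theta$ with $\bar\theta^2<V_\infty-C_0\varepsilon$. It suffices to show that $b=1$ and $\mathscr R_T\ge\theta^2-o(1)$ with probability tending to one.

By Proposition 1, $f(\bar\theta)\le1-V+\bar\theta^2$. We can thus fix $\gamma>0$ with
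$$\limsup\,(1+\gamma)f(\bar\theta)<1-C_0\varepsilon.\tag{A.10}$$
For $j\ne1$, define
$$m_j=(1+\gamma)T\alpha_j(\bar\theta+h_j)^2,\qquad\bar m_j=\lceil\max(n_0,m_j)\rceil,$$
$$\nu_j=\min\{n\ge\bar m_j:\bar X_j(n)-\mu_j\le B^{-1/4}d_j\}.$$
Then $\sum_jm_j\le T$. With $z=\sqrt{2B}$, (A.2) and the definition of $h_j$ give
$$\sqrt{m_j}\,d_j/\sigma_j\ge\sqrt{1+\gamma}\,z(\bar\theta+h_j),\qquad\beta(m_j)+2\le z(h_j+o(1)).\tag{A.11}$$

*Step 1: a good event.* With probability tending to one, all of the following hold.

- **(E1)** $S_j(n)=(1+o(L^{-1/2}))\sigma_j$ for all $j$ and $n\ge n_0$.
- **(E2)** $\bar X_1(n)=\mu_1+o(\delta)$ for $n\ge T/\sqrt B$. For major $j$, $\bar X_j(n)=\mu_j+o(d_j)$ for $n\ge\varepsilon\theta^2T\alpha_j/2$.
- **(E3)** $U_1(n)\ge\mu_1-o(\delta)$ for $n_0\le n\le T$.
- **(E4)** $\xi_j(n)\le\beta(n)+o(z)$ for $j\ne1$ and $n_0\le n\le T\alpha_j$.
- **(E5)** $\sum_{j\ne1}(\nu_j-\bar m_j)=o(T)$.

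Statement (E1) is Lemma A.2(b). The first part of (E2) follows from Lemma A.2(a) and $T\delta^2\ge cB$. For the second part, the same lemma bounds the probability of an error above $B^{-1/8}d_j$ by $CB^{-3/4}$, and there are at most $\sqrt B$ major systems.

For (E3), Lemma A.2(c) gives $\xi_1(n)\le\beta(n)+1$ for $n_0\le n\le T/\sqrt B$, with probability tending to one. Since $\beta(n)\le\beta(n_0)=O(\sqrt L)$, (E1) then gives $U_1(n)\ge\mu_1$ in that range. Larger $n$ are covered by (E2).

For (E4), apply Lemma A.2(c) with $a=\alpha_j$ and sum over $j$. The total is at most $Ce^{-v^2/4}$, where $v$ is arbitrary, and $z\to\infty$.

For (E5), use $\mathsf E(\bar X_j(n)-\mu_j)^4\le C/n^2$ and $m_jd_j^2\ge cB$ to get
$$\mathsf E(\nu_j-\bar m_j)\le\sum_{n\ge\bar m_j}\frac{CB}{n^2d_j^4}\le\frac{CB}{m_jd_j^4}\le\frac{Cm_j}B.$$
Now sum over $j$ and apply Markov's inequality.

The rest of the proof is deterministic on this event.

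*Step 2: screening.* If $\nu_j\le T$, then (A.11) and (E1) give
$$U_j(\nu_j)\le\mu_j+\big((1+\gamma)^{-1/2}+o(1)\big)d_j\le\mu_1-cd_j.$$
By (E3), screening never takes $N_{jt}$ above $\nu_j$.

For minor $j$, (A.4) and (E5) give $\nu_j\le n_0+o(T)<\varepsilon T$. For major $j$, (E1) and (E2) give $U_j(\lceil\varepsilon T\rceil-1)=\mu_j+o(d_j)$, which is below the bound in (E3). So no inferior system can become the leader. If balancing begins, then $b=1$ and $N_{1t}\ge\varepsilon T$ throughout it.

*Step 3: the penalized statistics.* During balancing, evaluate $u_j$ and $g_j$ at $\boldsymbol x=(N_{1t},\dots,N_{kt})/T$, and put $Y_j=(Z_{jt}-\beta(N_{jt}))/z$. Note that $u_1^2\ge\varepsilon/\alpha_1\ge\varepsilon$. By (E1) and (E2),
$$Z_{jt}=(1+o(L^{-1/2}))\big[(1+o(1))zg_j+\lambda_{jt}\,\xi_j(N_{jt})\big]$$
for some $\lambda_{jt}\in[0,1]$.

If $u_j\le1$, then $g_j\le C$ by (A.1) and (A.3). Using (E4) and $\beta(N_{jt})=O(\sqrt L)$, we obtain
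$$Y_j\le g_j+o(1)\qquad\text{if }u_j\le1.\tag{A.12}$$
If $j$ is major and $u_j\ge\theta$, then (E2) applies to it and $\beta(N_{jt})=o(z)$. Hence
$$Y_j=(1+o(1))g_j+o(1)\qquad\text{if $j$ is major and }u_j\ge\theta.\tag{A.13}$$

*Step 4: no inferior system is oversampled.* Let $\tau$ be the first stage of balancing at which $\min_{j\ne1}Y_j\ge\theta$, or $\tau=T$ if there is none. We claim that $N_{j\tau}\le\nu_j$ for all $j\ne1$. Before $\tau$, balancing samples such a system only if $Y_j=\min_iY_i<\theta$.

Suppose $j$ is minor and $N_{jt}=\nu_j$. Since $\nu_j\ge m_j$ and $m_j=o(T)=o(N_{1t})$, (A.11) gives
$$Z_{jt}\ge\frac{(1-o(1))d_j}{\sqrt{\sigma_1^2/N_{1t}+\sigma_j^2/m_j}}\ge z(\bar\theta+h_j).$$
Thus $Y_j\ge\bar\theta-o(1)>\theta$, and $j$ is not sampled.

Suppose $j$ is major and is sampled before $\tau$ with $N_{jt}=\nu_j$. Then $u_j\ge\bar\theta$, while (A.13) gives $g_j\le\theta+o(1)<1$. By (A.1) and (A.3),
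$$w_j(u_1^{-2}-g_j^{-2})=(1-w_j)(g_j^{-2}-u_j^{-2})\ge cg_j^{-2}.$$
Hence $g_j\ge(1+2c_1)u_1$ for a constant $c_1>0$.

Consider any $i\ne1$. If $u_i>1$, then $u_i>g_j$. If $u_i\le1$, then (A.12), $Y_i\ge Y_j$ and (A.13) give $g_i\ge g_j-o(1)\ge(1+c_1)u_1$, where we used $u_1\ge\sqrt\varepsilon$. Since $g_i$ lies between $u_1$ and $u_i$, we get $u_i\ge g_i$. In both cases $u_i\ge(1+c_1)u_1$. By (2),
$$\sum_{i\ne1}N_{it}^2/\sigma_i^2\ge(1+c_1)^4N_{1t}^2/\sigma_1^2.$$
By (E1), test (4) then holds and system 1 is sampled, a contradiction. The claim follows.

*Step 5: the level is reached within the budget.* By (A.4) and (E5),
$$\nu_j\le(1+\gamma)\bar\theta^2T\alpha_j+n_0+e_j,$$
where $e_j\ge0$, $\sum_je_j=O(T)$ and $\max_je_j=o(T)$. In particular, $\sum_je_j^2=o(T^2)$.

Either $N_{1\tau}\le\lceil\varepsilon T\rceil$, or the last sample of system 1 was triggered by (4). In the latter case,
$$N_{1\tau}\le1+(1+o(1))\,\sigma_1\Big(\sum_{j\ne1}\nu_j^2/\sigma_j^2\Big)^{1/2}.$$
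Use Minkowski's inequality, (2) and $\sqrt k\,n_0\le\varepsilon T+o(T)$. In either case,
$$N_{1\tau}\le(1+\gamma)\bar\theta^2T\alpha_1+(\sigma_1/\sigma_{\min})\varepsilon T+o(T).$$
Also, $\sum_{j\ne1}\nu_j\le\sum_{j\ne1}m_j+\varepsilon T+o(T)$. Adding these bounds and using (A.10),
$$\tau\le T\big[(1+\gamma)f(\bar\theta)+C_0\varepsilon+o(1)\big]<T.$$
So balancing does begin, $b=1$, and $Y_j\ge\theta$ for all $j\ne1$ at stage $\tau$.

*Step 6: efficiency.* At stage $\tau$, every $j\ne1$ has $g_j\ge\theta-o(1)$. This follows from (A.12) if $u_j\le1$, and from (A.13) if $u_j>1$ and $j$ is major. If $u_j>1$ and $j$ is minor, it follows from (A.3), since $w_j/u_1^2\le C\alpha_j/\varepsilon\to0$.

Further sampling cannot decrease $g_j$. By Lemma A.1(b), $G_j(\boldsymbol\alpha_T)\ge(\theta^2-o(1))r$ for close $j$, and $G_j(\boldsymbol\alpha_T)\ge c\varepsilon\bar d^2/k>r$ for distant $j$. Lemma A.1(c) now gives $\mathscr R_T\ge\theta^2-o(1)$. □

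### Proof of Theorem 3

Put $y=\sqrt{(\gamma/3)\log k}$ and $\Gamma=4\sqrt{3/\gamma}$, so that $\Gamma y=4\sqrt{\log k}$. Fix an integer $Q\ge(12\Gamma)^4$. Recall that $T\asymp Bk^2$. If $c_\gamma$ is small enough, the following hold with probability tending to one.

1. $S_i(n)=1+o(1)$ for all $i$ and $n\ge n_0$. This is Lemma A.2(b).
2. $|\xi_i(n)|\le\Gamma y$ for all $i$ and $n\le T$. The failure probability is at most $2kT\cdot k^{-8}$.
3. $\sqrt n(\mu_1-\bar X_i(n))\le y/100$ for all $i\le Q$ and $n\le T$. Indeed, $\sqrt T\,Q/k\le y/200$ for small $c_\gamma$, and the noise is $o(y)$ by the law of the iterated logarithm.
4. Some $j$ with $Q<j\le k^{\gamma/3}$ has $\xi_j(n_0)\ge y$. These events are independent, and each has probability at least $ck^{-\gamma/6}/y$.

We show that such a system $j$ is never sampled after initialization. This suffices, because then
$$\mathscr R_T\le\frac{n_0d_j^2}{2Tr}\le Ck^{2\gamma/3-1}\le k^{\gamma-1}.$$

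Consider a decision stage $t$ at which $N_j=n_0$, dropping the subscript $t$. Put $D_i=\bar X_b-\bar X_i$. Ties in sample means have probability zero. Items 2–4 give $j\ne b$ and $\sqrt{n_0}D_j\ge0.99y$. For $i\le Q$, they also give
$$D_i\le D_j,\qquad D_i\le\frac{\Gamma y}{\sqrt{N_b}}+\frac y{100\sqrt{N_i}}.\tag{A.14}$$

*Case 1: AWD.* System $j$ can be chosen only if (4) fails. In that case some $i\le Q$ with $i\ne b$ has $N_i\le2N_b/\sqrt Q$. By (A.14),
$$Z_i\le(1+o(1))\big(\sqrt2\,\Gamma Q^{-1/4}+0.01\big)y<y/2.$$
Since $N_b\ge n_0$, we have $Z_j\ge(1-o(1))\,0.99y/\sqrt2>y/2$. So $j$ is not chosen.

*Case 2: WD.* Let $x_i=t\hat\alpha_{it}$. The empirical version of (2) gives $x_b^2=(1+o(1))\sum_{i\ne b}x_i^2$. It also gives a common value $v$ of $D_i^2/(S_b^2/x_b+S_i^2/x_i)$ over $i\ne b$. Therefore
$$v/2\le x_iD_i^2\le3v\qquad(i\ne b).\tag{A.15}$$

Suppose $j$ is chosen. The deficits $x_i-N_i$ sum to zero, and that of $j$ is the largest. Hence $x_j\ge n_0$ and $N_i\ge x_i-x_j$ for all $i$. In particular, $v\ge n_0D_j^2/3\ge y^2/4$.

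Choose $i\le Q$ with $i\ne b$ and $x_i\le2x_b/\sqrt Q$. By (A.14) and (A.15), $x_j\le6x_i\le x_b/2$. Thus $N_b\ge x_b/2\ge\sqrt Q\,x_i/4$. Since $x_iD_i^2\ge y^2/8$,
$$\frac{\Gamma y}{\sqrt{N_b}}\le2\sqrt8\,\Gamma Q^{-1/4}D_i\le D_i/2.$$
Now (A.14) gives $\sqrt{N_i}D_i\le y/50$. As $N_i\ge n_0$, this implies $D_i\le D_j/49$, so $x_i\ge2x_j$ by (A.15). But then $N_i\ge x_i/2$ and $N_iD_i^2\ge y^2/16$, a contradiction. □

## B. Proofs for Auxiliary Lemmas

### Proof of Lemma A.1

(a) Let $\psi(\lambda)=\log\mathsf Ee^{\lambda(X_j-\mu_j)}$, which is nonnegative. Assumption 1(a) gives $|\psi'''|\le C$ on $|\lambda|\le1/(2K)$. Also $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\sigma_j^2\ge\sigma_{\min}^2$. For $|y|\le c$, the equation $\psi'(\lambda)=y$ therefore has a root $\lambda=(1+O(|y|))y/\sigma_j^2$, with $|\lambda|\le1/(4K)$.

We have $I_j(\mu_j+y)=\lambda y-\psi(\lambda)$. The tilt has log likelihood ratio $\lambda(X-\mu_j)-\psi(\lambda)$ and variance $\psi''(\lambda)$. Taylor's theorem gives all the stated expansions. Finally, by Jensen's inequality,
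$$\mathsf E_{\tilde F_j}e^{|X-\mu_j-y|/(4K)}\le e^{|y|/(4K)}\,\mathsf E_{F_j}e^{|X-\mu_j|/(2K)}\le\sqrt2\,e^{|y|/(4K)}\le2.$$

(b) Each $I_j$ is nondecreasing as its argument moves away from $\mu_j$. So the infimum defining $G_j$ may be restricted to $[\mu_j,\mu_1]$. For close $j$, apply (a) on this interval and minimize the resulting quadratic. For distant $j$, every point is at least $\bar d/2$ from one of the two means, where the corresponding rate function is at least $c\bar d^2$. The bound on $G_j^G$ is immediate.

(c) Fix $\eta\in(0,1)$. For $\boldsymbol x\in\Delta^{k-1}$, let $\tilde x_j=(1-\eta)x_j+\eta/k$. By (b), all distant systems have $G_j(\tilde{\boldsymbol x})>r$ and $G_j^G(\tilde{\boldsymbol x})>r$. Since $\rho^G(\tilde{\boldsymbol x})\le r$, some close $j$ has $(1-\eta)G_j^G(\boldsymbol x)\le G_j^G(\tilde{\boldsymbol x})\le r$. Hence $\rho^*\le(1+o(1))r/(1-\eta)$. Taking $\boldsymbol x=\boldsymbol\alpha$ gives $\rho^*\ge\rho(\tilde{\boldsymbol x})\ge(1-\eta-o(1))r$. Thus $\rho^*/r\to1$.

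By (A.2), distant systems have $\alpha_j\le a/k$ with $a=C\sqrt{kr}$. The function $x(1+\log(1/x))$ increases on $(0,1]$. The sum in (c) is therefore at most $a(L+\log(1/a))$, which tends to zero. □

### Proof of Lemma A.2

(a) Sample means form a reversed martingale, so this is Doob's $L^2$ inequality.

(b) Let $p=2L$, and let $Y$ be either $X_j-\mu_j$ or $(X_j-\mu_j)^2-\sigma_j^2$. Assumption 1(a) gives $\|Y\|_p\le Cp^2$. The Marcinkiewicz–Zygmund inequality gives $\|\bar Y(n)\|_p\le C\sqrt{p/n}\,\|Y\|_p$ for the mean of $n$ i.i.d. centered variables and $p\ge2$. By Doob's inequality,
$$\Big\|\sup_{n\ge n_0}|\bar Y(n)|\Big\|_p\le CL^{5/2}/\sqrt{n_0}=o(L^{-1/2}).$$
Taking a maximum over $k$ systems multiplies this bound by at most $k^{1/p}\le\sqrt e$. The claim follows, because $S_j^2(n)-\sigma_j^2$ is the second sample mean minus the square of the first.

(c) For each integer $i\ge\lfloor\log(1/a)\rfloor$, divide $[i,i+1)$ into $i+2$ equal intervals. Group the integers $n\in[n_0,aT]$ by the interval that contains $\log(T/n)$. Only $i\le\log(k/\varepsilon)$ occurs.

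Let $m$ be the largest member of a group. All members satisfy $n\ge m(1-1/(i+2))$. If $\xi_j(n)>\beta(n)+v$ within the group, then the random walk $\sqrt n\,\xi_j(n)$ exceeds $s\sqrt m$ by time $m$, where
$$s^2=(\sqrt{2i}+v)^2\Big(1-\frac1{i+2}\Big),\qquad\frac{s^2}2\ge i-1+\sqrt{i/2}+\frac{v^2}4.$$
Here $s=O(\sqrt L)$ and $m/L^6\to\infty$. Doob's exponential inequality with parameter $s/\sqrt m$ bounds the probability of this event by
$$\exp(-s^2/2+Cs^3/\sqrt m)\le2e^{-s^2/2}.$$
Summing over groups gives at most
$$2e^{1-v^2/4}\sum_{i\ge\lfloor\log(1/a)\rfloor}(i+2)e^{-\sqrt{i/2}}e^{-i}\le Cae^{-v^2/4}.\qquad\square$$

### Proof of Lemma A.3

Relations (A.1) and (A.2) use only Assumption 1(a), so they hold for both configurations. By homogeneity, $\boldsymbol n=\boldsymbol\alpha/(2r)$ minimizes $\sum_jn_j$ subject to
$$\sigma_1^2/n_1+\sigma_j^2/n_j\le d_j^2\qquad(j\ne1),$$
and all these constraints are tight. Define $\boldsymbol n'$ in the same way. Let $E=\sum_{j\in J}d_j'^{-2}$, so that $E=o(1/r)$.

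*The rate.* Increase $n_1$ by $2\sigma_1^2E$, and replace $n_j$ by $2\sigma_j'^2/d_j'^2$ for $j\in J$. The result is feasible for the primed problem, so $\sum_jn_j'\le\sum_jn_j+CE$. Since $d_j\ge d_j'$, the same construction works in the other direction. Thus $|1/r'-1/r|\le CE$ and $r'/r\to1$.

*The allocation.* By (A.2), $\sum_{j\in J}(n_j+n_j')\le CE$. For $j\notin J\cup\{1\}$, the tight constraints show that $n_j'-n_j$ has the sign opposite to that of $n_1'-n_1$. Subtracting the two balance equations in (2) gives
$$\frac{n_1'^2-n_1^2}{\sigma_1^2}-\sum_{j\notin J\cup\{1\}}\frac{n_j'^2-n_j^2}{\sigma_j^2}=O(E^2).$$
There is no cancellation on the left, so $|n_1'-n_1|\le CE$. The differences $n_j'-n_j$ for $j\notin J\cup\{1\}$ then share a sign and sum to $O(E)$. Hence $\|\boldsymbol n'-\boldsymbol n\|_1\le CE$, and $\|\boldsymbol\alpha'-\boldsymbol\alpha\|_1\to0$.

*The value.* Split the systems into three sets.

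- For $j\in J$, (A.2) gives $c\alpha_j\le\alpha_j'\le Cr/d_j'^2$, so $\ell_j'\le\ell_j+C$. By hypothesis, these systems contribute $o(1)$ to each of $H,H',M,M'$.
- The second set consists of system 1 and the remaining systems with $\max(w_j,w_j')>B^{-1/8}$. By (A.1) it has $O(B^{1/4})$ members. By concavity, it contributes $O(\log B)$ to $H,H'$ and $O(\sqrt{\log B})$ to $M,M'$.
- For all other $j$, (A.2) gives $\alpha_j'/\alpha_j=(r'/r)(1-w_j)/(1-w_j')\to1$ uniformly.

Therefore $H'=(1+o(1))H+o(B)$ and $M'=(1+o(1))M+o(\sqrt B)$. Since $B'/B\to1$, the function $f$ of the primed configuration equals $(1+o(1))f(\theta)+o(1)$, uniformly for $\theta\in[0,2]$.

For fixed $\eta\in(0,1)$, Proposition 1 gives $f(\sqrt V+\eta)\ge1+\eta^2$. Hence $\sqrt{V'}\le\sqrt V+\eta$ eventually. The same argument applies with the two configurations exchanged, so $V'-V\to0$. □
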